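# A (2+ε)-Approximation for k-Center with Any Convex Container in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider covering a finite subset of $\mathbb{R}^n$ by $k$ translates of a smallest possible dilate of a convex container $C$, where $k$ is part of the input. For symmetric $C$ a greedy algorithm has ratio 2, but without symmetry its guarantee grows to $n+1$. We show that in every fixed dimension the ratio $2+\varepsilon$ is attained in polynomial time for all containers given by a separation oracle, and the ratio 2 for all rational polytopes. Unless $\mathbb{P}=\mathbb{NP}$, no smaller ratio is possible even for squares. Moreover, for any fixed $\delta>0$, all but $\delta k$ of the translates can be kept within a factor $1+\varepsilon$ of the optimal size. The running time is doubly exponential in $n$. Under the Exponential Time Hypothesis this is necessary for every constant ratio. In time $n^{O(n)}$ times a polynomial we obtain the ratio $\sqrt n\,\log^{O(1)}n$, and under the same hypothesis some power of $n$ must be lost within that time.

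**Keywords:** approximation algorithms, computational geometry, containment, k-center, Minkowski symmetry, local search, matchings, hardness of approximation.

## 1 Introduction

The subject of this paper is the $k$-center problem for a general convex container: a point set has to be covered by $k$ translates of $\rho C$, with $\rho$ as small as possible. Brandenberg and Roth [6] treat this problem without assuming $C$ to be symmetric, motivated by facility location and shape fitting.

If $C$ is symmetric, the greedy algorithm of Gonzalez [13] has ratio 2. Any smaller ratio is $\mathbb{NP}$-hard to achieve, already for squares in the plane [10]. For general $C$ one may run the greedy algorithm in the norm with unit ball $C-C$. This gives the ratio $1+1/s_C$, where $s_C\in[1/n,1]$ is the Minkowski symmetry of $C$. Diameter partitioning [6] improves the bound to $\frac{n}{n+1}(1+1/s_C)$, but requires graph coloring. For simplices both bounds are linear in the dimension, and we know of no better guarantee for general $C$ and unbounded $k$.

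Other approaches give up either the polynomial dependence on $k$ or the bound on the number of containers. The approximation schemes in [1] and [3] are superpolynomial in $k$, and the dimension independent core-sets of [3] do not exist for general containers [5]. In fixed dimension, shifting and related methods find coverings of almost optimal radius with $(1+\delta)k$ containers (see [7], [9], and [15]). For asymmetric distances on $m$ points the best possible ratio is of order $\log^* m$ ([8], [21]), but there the centers have to be input points, which changes the optimum.

We show that the effect of asymmetry depends on how fast the running time may grow with the dimension. With a factor $2^{2^{O(n\log n)}}$, every container admits the ratio $2+\varepsilon$ for fixed $\varepsilon>0$ (Theorem 1). With a factor $n^{O(n)}$, it admits the ratio $\sqrt n\,\log^{O(1)}n$ (Theorem 2). Under the Exponential Time Hypothesis (ETH) [16], a factor $2^{2^{o(n)}}$ allows no constant ratio, and for some $c>0$ a factor $2^{2^{n^c}}$ does not allow the ratio $O(n^c)$ (Theorem 3). In fixed dimension, Theorem 1 also yields coverings by $k$ containers in which only a $\delta$-fraction has about twice the optimal size and all others are almost optimal. We are not aware of such a result even for discs.

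Section 2 fixes the notation and the input model. Section 3 contains the main algorithm, a local search followed by a merging step. The faster algorithm is described in Sect. 4, and the lower bounds are proved in Sect. 5. In Sect. 6 we show why the containers have to be identical and name the remaining gaps.

## 2 Problem Formulation

Throughout, $n\ge2$, and a *container* is a compact convex set $C\subset\mathbb{R}^n$ with the origin in its interior. For $S\subset\mathbb{R}^n$ let $R(S,C)$ be the least $\rho\ge0$ such that a translate of $\rho C$ contains $S$. Thus $s_C=1/R(-C,C)$.

**k-CENTER PROBLEM**
*Input:* $n,k\in\mathbb{N}$, a set $P\subset\mathbb{Q}^n$ of $m$ points, a container $C$.
*Task:* minimize $\rho$ subject to $P\subset\bigcup_{i=1}^k(c_i+\rho C)$, $c_1,\dots,c_k\in\mathbb{R}^n$.

We write $\rho^*=R^k(P,C)$ for the optimum and assume $m>k$, so that $\rho^*>0$. The container is given by a separation oracle and by the radii of two balls around the origin, one inside $C$ and one containing it. This includes rational polytopes presented by vertices or facets. The input length is denoted by $L$, and an oracle call counts as one step.

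The optimum does not change if $C$ is translated or if the same invertible linear map is applied to $P$ and $C$. By polynomial time ellipsoidal rounding [14, Theorem 4.6.1] we may therefore assume
$$[-r,r]^n\subset C\subset[-\tfrac12,\tfrac12]^n,\qquad r=n^{-O(1)}. \tag{1}$$

The following observation replaces the triangle inequality. It needs no symmetry.

**Lemma 1.** *If $A\subset c+\rho C$, $A'\subset c'+\rho'C$, and $x\in A\cap A'$, then $A\cup A'\subset c+c'-x+(\rho+\rho')C$.*

*Proof.* Both $A$ and $A'$ are contained in $A+A'-x$, and $\rho C+\rho'C=(\rho+\rho')C$. ∎

Our algorithms work with a finite list of translates.

**Definition 1.** *Let $0<\tau\le\rho\le2\tau$. A* candidate family *for $(\tau,\rho)$ is a family $\mathcal F$ of nonempty sets $P\cap(z+\rho C)$, each stored with its $z$, such that every nonempty $S\subset P$ with $R(S,C)\le\tau$ lies in a member of $\mathcal F$.*

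If $\tau\ge\rho^*$, then at most $k$ candidates cover $P$. By (1), candidates have $l_\infty$-diameter at most $\rho$, and an axis-parallel cube of side $r\rho$ fits into a translate of $\tau C$. Hence the points of $P$ in a cube of side $w\rho$ can be covered by at most
$$h(w):=\lceil w/r\rceil^n \tag{2}$$
candidates.

**Lemma 2.** *Let $0<\varepsilon\le1$ and $\rho=(1+\varepsilon)\tau$. The nonempty sets $P\cap(z+\rho C)$ with $z\in\varepsilon\tau r\,\mathbb{Z}^n$ form a candidate family. At most $(2(w+1)/(\varepsilon r)+1)^n$ of them meet a given cube of side $w\rho$.*

*Proof.* For every $c$ there is a lattice point $z$ with $c-z\in\varepsilon\tau C$, and then $c+\tau C\subset z+\rho C$. If $z+\rho C$ meets the cube, then $z$ lies in the concentric cube of side $(w+1)\rho$. The lattice spacing is at least $\varepsilon\rho r/2$, which gives the bound. ∎

By (1), $\rho^*$ lies between the smallest $l_\infty$-distance in $P$ and $1/r$ times the largest. So we can list $L^{O(1)}/\varepsilon$ rational *trial values* $\tau$, one of which belongs to $[\rho^*,(1+\varepsilon)\rho^*]$. The algorithms below are run for the trial values in increasing order until they succeed. It suffices to prove that they succeed whenever $\tau\ge\rho^*$. Within each run we scale $P$ such that $\rho=1$.

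## 3 A Local Search and Merging Scheme

We first compute a partition of $P$ which cannot be improved locally. It may have more than $k$ parts, and the surplus is then removed with Lemma 1. Shifted grids are used as in [7] and [15], and a local optimum is compared with a global one through a bipartite graph, as in [20]. The additional step is to show that a surplus part allows savings at two separate places. This compensates for the savings lost at the cell boundaries.

### 3.1 Stable Partitions

Fix a candidate family $\mathcal F$ with $\rho=1$. A *cluster* is a nonempty subset of a candidate, and a *double cluster* is a union of two intersecting clusters. By Lemma 1, a double cluster lies in a translate of $2C$. For a cluster $A$ let $x_A$ be its lexicographically smallest point.

Let $t\ge4$ be an integer and $w=12nt$. For $j=0,\dots,2n-1$, the $j$-th *grid* is the partition of $\mathbb{R}^n$ into the *cells*
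$$a+[0,w)^n,\qquad a\in 6tj(1,\dots,1)+w\mathbb{Z}^n.$$
The *core* of such a cell is $a+[3t,w-3t)^n$. The $2n$ intervals $6tj+[-3t,3t)$ partition $\mathbb{R}/w\mathbb{Z}$, so each coordinate of a point excludes it from the cores of exactly one grid. Consequently,
$$\text{every point lies in a core for at least half of the grids.} \tag{3}$$

For a partition $\mathcal A$ of $P$ into clusters and a cell $Q$, let $\mathcal A_Q=\{A\in\mathcal A: x_A\in Q\}$, and let $P_Q$ be the union of the members of $\mathcal A_Q$.

**Definition 2.** *The partition $\mathcal A$ is* stable *if for no cell $Q$ of any of the grids the set $P_Q$ can be covered by fewer than $|\mathcal A_Q|$ clusters.*

**Algorithm 1**

1. Let $\mathcal A$ be the partition of $P$ into singletons.
2. While some cell $Q$ violates stability, replace $\mathcal A_Q$ by a partition of $P_Q$ into a minimum number of clusters.
3. For each grid, consider all ways of covering every $P_Q$ by at most $|\mathcal A_Q|$ clusters and double clusters.
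4. Among the resulting coverings of $P$ with at most $k$ sets in total, return one with the fewest double clusters. If there is none, report failure.

Every replacement in step 2 decreases $|\mathcal A|$, so there are fewer than $m$ of them.

### 3.2 Alternating Paths

**Lemma 3.** *If at most $k$ candidates cover $P$, then Algorithm 1 succeeds and uses at most $2h(4)k/t$ double clusters.*

*Proof.* Let $\mathcal A$ be the stable partition obtained in step 2, and let $\mathcal O$ be a partition of $P$ into a minimum number of clusters. Then $|\mathcal O|\le k$. Consider the bipartite graph with sides $\mathcal A$ and $\mathcal O$ in which intersecting clusters are adjacent, and write $N(\cdot)$ for neighborhoods. Since clusters have diameter at most 1,
$$\|x_A-x_{A'}\|_\infty\le3\quad\text{whenever } A,A'\in\mathcal A \text{ have a common neighbor.} \tag{4}$$

Let $M$ be a maximum matching and $\mathcal B$ the set of unmatched members of $\mathcal A$. For a cell $Q$ let $\mathcal B_Q$ consist of those $A\in\mathcal B$ for which $x_A$ is in the core of $Q$. By (3) we can fix a grid with $\sum_Q|\mathcal B_Q|\ge|\mathcal B|/2$. We will cover each $P_Q$ by
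$$|\mathcal A_Q|-2|\mathcal B_Q| \tag{5}$$
clusters and double clusters. The total is then at most $|\mathcal A|-|\mathcal B|=|M|\le k$.

If $\mathcal B_Q=\emptyset$, we take $\mathcal A_Q$ itself. Otherwise define the *level* of $A\in\mathcal A$ as
$$\lambda(A)=\min_{A'\in\mathcal B_Q}\|x_A-x_{A'}\|_\infty .$$
Every member of $\mathcal A$ of level at most $3t$ belongs to $\mathcal A_Q$. Recall that $3t\ge12$.

*Paths leaving the cell.* For any $\mathcal A'\subset\mathcal A_Q$, the clusters in $(\mathcal A_Q\setminus\mathcal A')\cup N(\mathcal A')$ cover $P_Q$. Stability gives $|N(\mathcal A')|\ge|\mathcal A'|$. By Hall's theorem there is a matching $M'$ whose vertices on the side $\mathcal A$ are exactly the members of $\mathcal A_Q$.

From each $A_0\in\mathcal B_Q$ follow the edges of $M'$ and $M$ alternately, as long as possible:
$$A_0,O_1,A_1,O_2,A_2,\dots,\qquad A_{i-1}O_i\in M',\quad O_iA_i\in M.$$
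Each vertex has at most one possible predecessor, and the starting vertices have none. So we obtain vertex-disjoint simple paths. None of them ends in $\mathcal O$, since it would augment $M$. None ends in $\mathcal A_Q$, by the choice of $M'$. Thus every path reaches a member of $\mathcal A$ of level greater than 12.

On each path select the first member of $\mathcal A$ of level greater than 6, and let $\mathcal B'_Q$ be the set of the selected clusters. Then $|\mathcal B'_Q|=|\mathcal B_Q|$, and by (4) their levels lie in $(6,9]$. Exchange the edges of $M$ and $M'$ on each path between its start and its selected cluster. This turns $M$ into another maximum matching $M''$, which leaves $\mathcal B'_Q$ unmatched.

*Merging.* In a maximum matching, all neighbors of unmatched vertices are matched. We may therefore assign partners as follows.

- Each $O\in N(\mathcal B_Q)$ receives its partner in $M$. By (4) this partner has level at most 3, so it is not in $\mathcal B'_Q$. Being matched in $M$, it is not in $\mathcal B_Q$.
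- Each $O\in N(\mathcal B'_Q)$ receives its partner in $M''$. By (4) this partner has level in $(3,12]$, so it is not in $\mathcal B_Q$. Being matched in $M''$, it is not in $\mathcal B'_Q$.

The two neighborhoods are disjoint by (4). Partners of the same kind are distinct because they come from one matching, and partners of different kinds have different levels. All of them belong to $\mathcal A_Q$.

Now replace the partner $A$ of each such $O$ by the double cluster $A\cup O$, and delete $\mathcal B_Q\cup\mathcal B'_Q$ from $\mathcal A_Q$. Every point of a deleted cluster lies in one of these sets $O$. Hence $P_Q$ is still covered, and the number of sets is (5).

*The number of double clusters.* By (4), the clusters $A_1,\dots,A_t$ on each path exist and have level at most $3t$. So $\mathcal A_Q$ has at least $t|\mathcal B_Q|$ members matched in $M$, which gives $\sum_Q|\mathcal B_Q|\le k/t$. Thus at most $2k/t$ clusters are deleted in all cells together.

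The neighbors of a cluster $A$ lie in the cube of side 4 centered at $x_A$. By (2) and the minimality of $\mathcal O$ there are at most $h(4)$ of them. Each double cluster comes from a neighbor of a deleted cluster, and the bound follows. ∎

### 3.3 Approximation Quality and Running Time

**Theorem 1.** *Let $0<\varepsilon\le1$ and $\delta>0$, and let $k$ be part of the input.*

*a) For any container given by a separation oracle, one can compute a number $\rho\le(1+\varepsilon)R^k(P,C)$ and a covering of $P$ by at most $k$ sets, each a translate of $\rho C$ or of $2\rho C$, in time*
$$(2/\varepsilon)^{2^{O(n\log n)}}L^{O(1)}.$$
*In particular, a $(2+\varepsilon)$-approximation is found within this bound.*

*b) In time $f(n,\varepsilon,\delta)L^{O(1)}$, for a computable function $f$, one can ensure in addition that at most $\delta k$ of the sets are translates of $2\rho C$.*

*c) If $n$ and $\delta$ are fixed and $C$ is a rational polytope, presented by vertices or facets, then a covering as in b) with $\rho\le R^k(P,C)$ can be computed in polynomial time. In particular, the ratio 2 is attained.*

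*Proof.* For a) and b) apply Algorithm 1 to the families of Lemma 2, with $\varepsilon/3$ in place of $\varepsilon$. By Lemma 3 it succeeds for some $\rho\le(1+\varepsilon/3)^2\rho^*\le(1+\varepsilon)\rho^*$, and Lemma 1 provides the translation vectors. Choose $t=4$ in a) and $t=\max\{4,\lceil2h(4)/\delta\rceil\}$ in b).

At any time at most $2nm$ cells have $\mathcal A_Q\ne\emptyset$. Each $P_Q$ lies in a cube of side $w+2$ and is thus covered by at most $h=h(w+2)$ candidates. In particular, $|\mathcal A_Q|\le h$ once $\mathcal A$ is stable. In steps 2 and 3 it therefore suffices to enumerate lists of at most $h$ candidates or intersecting pairs of candidates, all meeting $P_Q$. If $J$ candidates meet $P_Q$, there are $(J+1)^{O(h)}$ such lists.

For each cell and each list length we record the least number of pairs in a covering list. Step 4 is then a dynamic program over the cells and the total number of sets. Both $h$ and $J$ are bounded in terms of $n$, $t$, and $\varepsilon$. For $t=4$ we have $h=n^{O(n)}$ and $J=(n/\varepsilon)^{O(n)}$. This proves a) and b).

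In c) we may assume that the facets of $C$ are known, as $n$ is fixed. By Helly's theorem, $\rho^*=R(S,C)$ for some $S\subset P$ with $2\le|S|\le n+1$. These polynomially many values are computed by linear programming and serve as trial values, with $\rho=\tau$.

Let $z$ range over the vertices of the arrangement of all facet hyperplanes of the polytopes $p-\tau C$, $p\in P$. If $S\neq\emptyset$ and $R(S,C)\le\tau$, then $\bigcap_{p\in S}(p-\tau C)$ is a nonempty polytope, and each of its vertices is such a point $z$. Hence the nonempty sets $P\cap(z+\tau C)$ form a candidate family of polynomial size. Since $h$ is constant, the enumeration above takes polynomial time. ∎

*Remark 1.* a) By [10], the factor 2 cannot be lowered for the class of all containers in any dimension $n\ge2$, unless $\mathbb{P}=\mathbb{NP}$. We do not claim that it is optimal for each individual container.

b) Algorithm 1 does not compare its solution with a lower bound obtained from pairs of points, as the greedy algorithm and diameter partitioning do. Such bounds can be too small by a factor $n$, even for $k=1$ [5].

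## 4 Nets and Greedy Covering

In this section the exact solution of the cell problems is replaced by the greedy set cover algorithm. Its ratio is at most $1+\ln\Delta$ if the sets have at most $\Delta$ elements [19]. To make $\Delta$ small we first pass to a net of $P$.

### 4.1 Separated Points in a Container

We use the following consequence of the partial containment theorem of Bizeul and Klartag. It is needed only in this section.

**Proposition 1 ([4]).** *There is an absolute constant $a$ with the following property. If the uniform distributions on two convex bodies $K_1,K_2\subset\mathbb{R}^n$ have mean zero and identity covariance, and $s\ge a\log^a(n+1)$, then $\operatorname{vol}(K_1\cap sK_2)\ge\frac12\operatorname{vol}(K_1)$.*

Let $s$ be the least positive integer satisfying this bound, and put
$$u=\lceil\sqrt n\,\rceil,\qquad\alpha=2u(1+s),\qquad\beta=u+2.$$
For $z\in C$ let $D_z=(C-z)\cap(z-C)$. A set is *$z$-separated* if no difference of two distinct points of it lies in $\alpha D_z$. Finally, let $Z=C\cap\frac{r}{n+1}\mathbb{Z}^n$. This set has $n^{O(n)}$ elements.

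**Lemma 4.** *There is a $z\in Z$ such that every $z$-separated subset of a translate of $C$ has at most $2e^u$ points.*

*Proof.* Let $g$ be the centroid of $C$. The classical inclusion $g-C\subset n(C-g)$ gives $C-C\subset(n+1)D_g$. By (1) there is thus a point $z\in\frac r{n+1}\mathbb{Z}^n$ with $z-g\in\frac12D_g$. Then $z\pm\frac12D_g\subset g+D_g\subset C$, so $z\in Z$ and $\frac12D_g\subset D_z$.

Let $C'=(C-g)\cap s(g-C)$. Applying Proposition 1 to a suitable linear image of $C-g$ and to its negative, we get $\operatorname{vol}(C')\ge\frac12\operatorname{vol}(C)$. The set $C'-C'$ is 0-symmetric and contained in $(1+s)(C-g)$. Hence
$$u(C'-C')\subset u(1+s)D_g\subset\alpha D_z.$$
If $S$ is a $z$-separated subset of a translate of $C$, the sets $p+uC'$, $p\in S$, are therefore disjoint. They all lie in one translate of $(1+u)C$, so $|S|\le2(1+1/u)^n\le2e^u$. ∎

### 4.2 Merging Along a Walk

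The greedy covering may have too many sets. We connect them and cut a traversal into pieces, in the manner of tour splitting [12]. Let $\Gamma$ be the graph on a candidate family $\mathcal F$ in which intersecting candidates are adjacent. The unions of the candidates in its components $\Gamma_j$ partition $P$ into sets $P_j$.

**Algorithm 2**

For each $z\in Z$, perform steps 1–4 in every component $\Gamma_j$.

1. Choose a maximal $z$-separated set $\Lambda_j\subset P_j$ and cover it greedily by candidates.
2. Let $I$ and $T$ consist of one vertex of $\Gamma_j$. While some vertex has distance exactly 3 from $I$, add it to $I$ and add a shortest path from it to the previous set $I$ to $T$.
3. Add each candidate chosen in step 1 to $T$, together with a shortest path to $I$.
4. Walk around a spanning tree of $T$. Cut the sequence of visited vertices into segments of $4\beta+6$ entries, the last one possibly shorter.

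If for some $z$ there are at most $k$ segments in total, return them. Otherwise report failure.

**Theorem 2.** *For any container given by a separation oracle, the $k$-center problem can be approximated within a factor $\sqrt n\,\log^{O(1)}n$ in time $n^{O(n)}L^{O(1)}$.*

*Proof.* We use Lemma 2 with $\varepsilon=1$. There are at most $m\,n^{O(n)}$ candidates, which gives the running time.

Consecutive candidates in a segment intersect. By repeated use of Lemma 1, their union lies in a translate of $(4\beta+6)C$. These translates cover all $\Lambda_j$. By maximality,
$$P_j\subset\Lambda_j+\alpha D_z\subset\Lambda_j+\alpha(C-z).$$
So a successful run yields a covering of $P$ by at most $k$ translates of $(4\beta+6+\alpha)C$.

Now let $\tau\ge\rho^*$ and take $z$ from Lemma 4. Let $k_j$ be the least number of candidates covering $P_j$, so that $\sum_jk_j\le k$. Step 1 selects at most $(1+\ln(2e^u))k_j\le\beta k_j$ candidates.

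Every vertex of $\Gamma_j$ is equal or adjacent to a member of a fixed minimum covering of $P_j$. As the vertices in $I$ have pairwise distance at least 3, we get $|I|\le k_j$. Thus $|T|\le3k_j$ after step 2. At that point all vertices of $\Gamma_j$ are within distance 2 of $I$, so $|T|\le(2\beta+3)k_j$ after step 3.

The set $T$ is connected, and the walk has at most $2|T|$ entries. It is therefore cut into at most $k_j$ segments, and the run succeeds. The first success occurs for some $\rho\le4\rho^*$, so the ratio is at most $4(4\beta+6+\alpha)=O(s\sqrt n)$. ∎

## 5 Lower Bounds

For symmetric containers the ratio 2 is obtained in time polynomial in the dimension. We now show that a non-symmetric container can encode a set system of size exponential in $n$ in such a way that large dilatations help only little.

### 5.1 From Set Systems to Containers

Let $\mathcal S$ be an indexed family of subsets of a finite set $U$. A *fractional cover* of $S\subset U$ consists of numbers $y_F\ge0$, $F\in\mathcal S$, with $\sum_{F\ni u}y_F\ge1$ for all $u\in S$. Its *weight* is $\sum_Fy_F$. The next construction uses codes as in the superimposed codes of Kautz and Singleton [17].

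**Lemma 5.** *Let every $u\in U$ lie in at least one and at most $d$ members of $\mathcal S$, let $\alpha\in\mathbb{N}$, and put $H=\max\{|U|,|\mathcal S|,2\}$. In time polynomial in $H$, $d$, and $\alpha$ one can construct distinct points $p_u$, $u\in U$, and a vertex-presented polytopal container $C$ in dimension $O(\alpha^2d^2\log H)$ such that*

*a) $R(\{p_u:u\in F\},C)\le1$ for all $F\in\mathcal S$, and*

*b) if $R(\{p_u:u\in S\},C)\le\alpha$, then $S$ has a fractional cover of weight at most $2\alpha$.*

*Proof.* Put $\theta=1/(10\alpha)$, $\gamma=\theta/d$, $q=2/\gamma$, and $l=\lceil11\ln H/\gamma\rceil$. We first find $H$ words of length $l$ over $q$ letters, any two of which agree in at most $\gamma l$ positions. For independent random words, the sum of $2^{\text{number of agreements}}$ over all pairs has expectation at most
$$H^2(1+1/q)^l\le H^2e^{\gamma l/2}\le2^{\gamma l}.$$
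Fixing the letters one at a time by conditional expectations gives the words in polynomial time.

Replace every letter by a unit vector of $\mathbb{R}^q$. We obtain vectors in $\{0,1\}^{ql}$ of squared length $l$ with pairwise scalar products in $[0,\gamma l]$. Assign distinct such vectors $\varphi_u$ to the elements $u\in U$ and distinct such vectors $\psi_F$ to the sets $F\in\mathcal S$.

In $\mathbb{R}^{ql}\times\mathbb{R}^{ql}$ let $p_u=(\varphi_u,0)$. Let $C$ be the convex hull of the *generators*
$$(\varphi_v,-\psi_F)\quad(v\in F\in\mathcal S)\qquad\text{and}\qquad\pm\gamma e_i\quad(1\le i\le2ql).$$
For $u\in F$ we have $p_u\in(0,\psi_F)+C$, which proves a).

For b) consider the linear functionals
$$f_u(x,x')=\tfrac1l\,\varphi_u^Tx,\qquad g_u(x,x')=-\tfrac1l\sum_{F\ni u}\psi_F^Tx'.$$
Up to an error of at most $\theta$, the value of $f_u$ is 1 on the generators $(\varphi_u,-\psi_F)$ and 0 on all other generators. With the same error, the value of $g_u$ is 1 on the generators $(\varphi_v,-\psi_F)$ with $u\in F$ and 0 on all others.

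The case $|S|\le1$ is trivial. Otherwise choose $c$ with $p_u-c\in\alpha C$ for all $u\in S$, and write each $p_u-c$ as a nonnegative combination of generators with coefficient sum $\alpha$. For $u\in S$ pick $u'\in S\setminus\{u\}$. Then
$$f_u(p_u-c)=f_u(p_u-p_{u'})+f_u(p_{u'}-c)\ge1-\theta-\alpha\theta.$$
So in the representation of $p_u-c$, the generators $(\varphi_u,-\psi_F)$ have total coefficient at least $1-3\alpha\theta$. All of them satisfy $u\in F$, and therefore $g_u(p_u-c)\ge1-4\alpha\theta$.

Fix $u_0\in S$. Let $y_F$ be the total coefficient of the generators $(\varphi_v,-\psi_F)$, $v\in F$, in the representation of $p_{u_0}-c$. Since $g_u$ vanishes at all points $p_v$, every $u\in S$ satisfies
$$\sum_{F\ni u}y_F\ \ge\ g_u(p_{u_0}-c)-\alpha\theta\ =\ g_u(p_u-c)-\alpha\theta\ \ge\ 1-5\alpha\theta=\tfrac12 .$$
Thus $2y$ is a fractional cover of $S$ of weight at most $2\alpha$. ∎

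### 5.2 A Hard Set System

Lemma 5 b) only yields fractional covers, so the usual hardness of set cover does not suffice. We use the multi-prover partition systems of Feige [11], with an analysis adapted to unions of fractionally covered sets.

A *label cover instance* consists of a simple biregular bipartite graph $(V,W,E)$, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$ for $e\in E$. A labeling $\ell:V\cup W\to\Sigma$ *satisfies* $e=(v,w)$ if $\pi_e(\ell(v))=\ell(w)$.

**Proposition 2 ([2], [22]; see also [11]).** *For $0<\eta<1/2$, a 3-SAT formula of size $N$ can be transformed in time $N^{O(\log(1/\eta))}$ into a label cover instance with $|\Sigma|\le\eta^{-O(1)}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most an $\eta$-fraction of them.*

Given $\omega\in\mathbb{N}$, put $K=33\omega^2$ and $\eta=1/(256K^4\omega^2)$, and take the instance of Proposition 2. A *star* is a $K$-tuple of edges $e_j=(v_j,w)$, $j=1,\dots,K$, with a common endpoint $w\in W$. Repetitions are allowed.

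Let $U$ be the set of all pairs consisting of a star and a map $x:\Sigma\to\{1,\dots,K\}$. For $v\in V$ and $a\in\Sigma$, let $F_{v,a}$ consist of those pairs for which
$$v_j=v\quad\text{and}\quad x(\pi_{e_j}(a))=j\qquad\text{for some } j.$$
Let $\mathcal S$ be the family of all $F_{v,a}$, and let $k=|V|$. Each element of $U$ lies in at most $K|\Sigma|$ of these sets.

**Lemma 6.** *If the formula is satisfiable, then $k$ members of $\mathcal S$ cover $U$. Otherwise $U$ is not a union of $k$ sets each having a fractional cover of weight at most $\omega$.*

*Proof.* Let $\ell$ satisfy all edges. An element with common endpoint $w$ and map $x$ belongs to $F_{v_j,\ell(v_j)}$ for $j=x(\ell(w))$. So the sets $F_{v,\ell(v)}$, $v\in V$, cover $U$.

Now let the formula be unsatisfiable, and let $y^1,\dots,y^k$ be nonnegative weightings of $\mathcal S$, each of total weight at most $\omega$. We have to find an element that receives weight less than 1 from every $y^i$. For $v\in V$, $e=(v,w)\in E$, and $b\in\Sigma$ put
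$$y^i(v)=\sum_{a}y^i_{v,a},\qquad y^i(e,b)=\sum_{a:\ \pi_e(a)=b}y^i_{v,a}.$$
Omitting the index $i$ means summation over $i$. Call $b$ *heavy* for $e$ if $y(e,b)\ge1/2$.

*Choice of the star.* We claim that some star has the following properties:

- (i) $\sum_jy(v_j)\le4K\omega$;
- (ii) the vertices $v_1,\dots,v_K$ are distinct;
- (iii) no $b\in\Sigma$ is heavy for two of the edges $e_1,\dots,e_K$.

Take a uniformly random star. Each $v_j$ is uniform in $V$, and $\sum_vy(v)\le\omega|V|$. By Markov's inequality, (i) fails with probability at most $1/4$.

For any labeling $\ell$ of $V$ and any $j\ne j'$,
$$\Pr\big[\pi_{e_j}(\ell(v_j))=\pi_{e_{j'}}(\ell(v_{j'}))\big]\le\eta. \tag{6}$$
Indeed, the left-hand side is the expected fraction of satisfied edges when each $w\in W$ is labeled by the projection along a random incident edge. As the graph is simple, $v_j=v_{j'}$ implies the event in (6). Hence (ii) fails with probability at most $K^2\eta<1/4$.

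Next label the vertices $v\in V$ independently, choosing $a$ with probability $y_{v,a}/y(v)$, or arbitrarily if $y(v)=0$. Suppose a star satisfies (i) and (ii), and some $b$ is heavy for both $e_j$ and $e_{j'}$. Then both projected labels equal $b$ with probability at least $(8K\omega)^{-2}$. Averaging (6) over the labeling and summing over the pairs $j\neq j'$, we see that the stars satisfying (i) and (ii) but not (iii) have probability at most $K^2(8K\omega)^2\eta=1/4$. The claim follows.

*Choice of the map.* Fix such a star. Independently for each $b\in\Sigma$, choose $x(b)$ uniformly among the indices $j$ for which $b$ is not heavy for $e_j$. By (iii) there are at least $K-1$ of them. By (ii), the resulting element receives from $y^i$ the weight
$$Y_i=\sum_bX_{i,b},\qquad X_{i,b}=y^i(e_{x(b)},b)<\tfrac12 .$$

Put $m_i=\sum_jy^i(v_j)$. Then $\mathbb{E}Y_i\le m_i/(K-1)$. Moreover, $m_i\le\omega$ by (ii), and $\sum_im_i\le4K\omega$ by (i). If $Y_i\ge1$, then
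$$\sum_{b\ne b'}X_{i,b}X_{i,b'}=Y_i^2-\sum_bX_{i,b}^2\ \ge\ Y_i^2-\tfrac12Y_i\ \ge\ \tfrac12 .$$
By independence, the left-hand side has expectation at most $(\mathbb{E}Y_i)^2$. Markov's inequality now gives
$$\sum_i\Pr[Y_i\ge1]\le\frac{2\sum_im_i^2}{(K-1)^2}\le\frac{8K\omega^2}{(K-1)^2}\le\frac{32\omega^2}{K}<1 .$$
So for some $x$ all $Y_i$ are less than 1. ∎

### 5.3 Dependence on the Dimension

**Theorem 3.** *Consider the $k$-center problem with $k$ and $n$ part of the input, restricted to vertex-presented rational polytopes.*

*a) Approximation within any constant factor is $\mathbb{NP}$-hard.*

*b) Under ETH, no algorithm with running time $2^{2^{o(n)}}L^{O(1)}$ has a constant ratio.*

*c) There is an absolute constant $c>0$ such that, under ETH, no algorithm with running time $2^{2^{n^c}}L^{O(1)}$ has ratio $O(n^c)$.*

*Proof.* Given a formula of size $N\ge2$ and an integer $\alpha\ge2$, construct the set system of Sect. 5.2 with $\omega=2\alpha$. If some element lies in no set, the formula is unsatisfiable by Lemma 6, and we output a trivial planar instance with optimum greater than $\alpha$.

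Otherwise apply Lemma 5 with $d=K|\Sigma|$ and let $P=\{p_u:u\in U\}$. By Lemmas 5 and 6, $R^k(P,C)\le1$ if the formula is satisfiable, and $R^k(P,C)>\alpha$ if it is not.

The numbers $K$, $|\Sigma|$, and $d$ are polynomial in $\alpha$. Since $|U|\le|E|^KK^{|\Sigma|}$ and $|\mathcal S|=|V||\Sigma|$, we have $\log H\le\alpha^{O(1)}\log N$. So there is an absolute constant $b$ such that the reduction takes time at most $N^{\alpha^b}$ and
$$n\le\alpha^b\log_2N .$$

For constant $\alpha$ the reduction is polynomial, which proves a). In this case $n=O(\log N)$, so an algorithm as in b) would decide 3-SAT in time $2^{N^{o(1)}}$, contradicting ETH.

For c) take $\alpha=\lceil\log_2N\rceil$ and $c=1/(2b+2)$. Then $n^c\le\sqrt\alpha$, so for large $N$ an approximation within $O(n^c)$ distinguishes the two cases. The total time is at most $2^{2^{\sqrt\alpha}}N^{O(\alpha^b)}=2^{N^{o(1)}}$, again a contradiction. ∎

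## 6 Different Containers and Remaining Gaps

The general $k$-containment problem of [6] allows different containers $C_1,\dots,C_k$. Theorem 1 does not extend to it, even in the plane with only two shapes.

It is $\mathbb{NP}$-complete to decide whether a set $P\subset\{1,\dots,N\}^2$ can be covered by $k_1$ rows and $k_2$ columns [18]. Take $k_1$ containers $[-N,N]\times[-\eta,\eta]$ and $k_2$ containers $[-\eta,\eta]\times[-N,N]$. If the rows and columns exist, the optimal dilatation is at most 1. Otherwise it is at least $1/(2\eta)$, since any smaller copy meets at most one row or one column, respectively. As $\eta>0$ is arbitrary, no constant ratio is possible in polynomial time unless $\mathbb{P}=\mathbb{NP}$.

For identical containers two gaps remain, both under ETH. The second exponent in the time needed for a constant ratio is $O(n\log n)$ and cannot be $o(n)$. The best ratio attainable in time $n^{O(n)}L^{O(1)}$ lies between $n^c$ and $n^{1/2+o(1)}$, and we have not determined its exponent.
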